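# Stability of EVI gradient flows in metric spaces without convexity of the limit functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi^h$ be functionals on a complete metric space, each generating an $\mathrm{EVI}_\lambda$ gradient flow with the same $\lambda$. We prove three results, with no coercivity assumption.

- If a proper lower semicontinuous $\phi$ admits joint recovery sequences for energy and slope, then $\phi$ generates an $\mathrm{EVI}_\lambda$ flow and the approximating flows converge to it. The structural assumptions on $\phi$ in the theorems of Muratori and Savaré are therefore unnecessary.
- Along a trajectory with finite initial slope, errors $\alpha,\beta,\gamma$ in position, energy and squared slope give an error $O(\alpha^{1/4}+\beta^{1/2}+\gamma^{1/2})$ between the flows on bounded time intervals. All three exponents are optimal.
- If $\Gamma\text{-}\limsup_h\phi^h$ is real valued, it generates an $\mathrm{EVI}_\lambda$ flow with no condition on the slopes. Extended-valued limits are covered under assumptions on their domain. For nondecreasing sequences with finite supremum, the flows also converge.

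## 1 Introduction

Throughout, $(X,\mathsf d)$ is a complete metric space, $\lambda\in\mathbb R$ and $\kappa:=|\lambda|$. A *functional* is a proper, lower semicontinuous (l.s.c.) map $\phi:X\to(-\infty,+\infty]$. We set
$$H_\phi(x,z):=\phi(z)-\phi(x)-\tfrac\lambda2\mathsf d^2(x,z).$$
We say that $\phi$ *generates an $\mathrm{EVI}_\lambda$ flow* $\mathsf S$ if every $x\in\overline{\mathrm{Dom}(\phi)}$ is the initial point of a continuous curve $u_t=\mathsf S_tx$, $t\ge0$, such that
$$u_t\in\mathrm{Dom}(\phi),\qquad \frac12\frac{\mathrm d^+}{\mathrm dt}\mathsf d^2(u_t,z)\le H_\phi(u_t,z)\qquad\forall t>0,\ z\in\mathrm{Dom}(\phi).\tag{1.1}$$
Suppose that functionals $\phi^h$ generate such flows $\mathsf S^h$ and approximate $\phi$. The stability problem asks whether $\phi$ generates a flow, and whether this flow is the limit of $\mathsf S^h$.

**Previous results.** In Hilbert spaces the answer is given by Mosco convergence [At]; see [Ba] for Hadamard spaces. Under strong coercivity one can argue by compactness [DS].

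The general metric theory is due to Muratori and Savaré. Their stability theorem, announced in [M], lists five equivalent conditions for a geodesically $\lambda$-convex $\phi$. The full account [MS2] characterizes convergence when the limit flow is known to exist (Theorem 4.1 there). It constructs the limit flow from $\Gamma$-convergence and the $\Gamma$-limsup inequality for the slopes, under one further assumption. Either $\phi$ is approximately $\lambda$-convex or has a geodesic domain (Theorem 4.6), or a curve satisfying the energy-dissipation inequality starts from every point of finite slope (Theorem 4.11).

**Main results.** Our first theorem shows that none of these further assumptions is needed. We write $B_r(x)$ for open balls and $\phi_\tau(x):=\inf_y\{\phi(y)+\mathsf d^2(x,y)/(2\tau)\}$.

**Theorem 1.1 (Stability).** *Let each $\phi^h$ generate an $\mathrm{EVI}_\lambda$ flow $\mathsf S^h$, and let $\phi$ be any proper l.s.c. functional. The following are equivalent.*

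**(a)** *$\phi$ generates an $\mathrm{EVI}_\lambda$ flow $\mathsf S$. Every $x\in\overline{\mathrm{Dom}(\phi)}$ is a limit of points $x^h\in\overline{\mathrm{Dom}(\phi^h)}$. For all such sequences, $\mathsf S^h_tx^h\to\mathsf S_tx$ locally uniformly in $t\ge0$, and $\phi^h(\mathsf S^h_tx^h)\to\phi(\mathsf S_tx)$ for $t>0$.*

**(b)** *For every $x\in\mathrm{Dom}(|\partial\phi|)$ there are $x^h\to x$ with $\phi^h(x^h)\to\phi(x)$ and $\limsup_h|\partial\phi^h|(x^h)\le|\partial\phi|(x)$.*

**(c)** *$\phi=\Gamma\text{-}\lim\phi^h$ and $|\partial\phi|=\Gamma\text{-}\lim|\partial\phi^h|$ at every point of $\overline{\mathrm{Dom}(\phi)}$.*

**(d)** *For every $x\in\mathrm{Dom}(|\partial\phi|)$ we have $\Gamma\text{-}\limsup\phi^h(x)\le\phi(x)$, and for every $\varepsilon>0$ there are arbitrarily small $\tau>0$ with*
$$\liminf_h\inf_{B_\tau(x)}\phi^h\ge\inf_{B_\tau(x)}\phi-\varepsilon\tau .$$

**(e)** *$\phi$ is quadratically bounded from below, and (d) holds with the last inequality replaced by $\liminf_h\phi^h_\tau(x)\ge\phi_\tau(x)-\varepsilon\tau$.*

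These are the conditions of [M], with two adjustments. In (a) we include the approximation of initial data and of energies, since flows do not detect additive constants. In (e) we include the lower bound, which is automatic for $\lambda$-convex $\phi$. The new content is the existence of $\mathsf S$.

The second theorem quantifies the passage from (b) to (a), using information along one trajectory only.

**Theorem 1.2 (Sharp rates).** *Let $\phi,\psi$ generate $\mathrm{EVI}_\lambda$ flows $\mathsf S,\mathsf R$. Let $x_0\in\mathrm{Dom}(|\partial\phi|)$, $u_t=\mathsf S_tx_0$, $T>0$ and $\alpha,\beta,\gamma\in[0,1]$. Suppose that for each $t\in[0,T]$ there is $p_t\in X$ with*
$$\mathsf d(p_t,u_t)\le\alpha,\qquad|\psi(p_t)-\phi(u_t)|\le\beta,\qquad|\partial\psi|^2(p_t)\le|\partial\phi|^2(u_t)+\gamma.\tag{1.2}$$
*Then, with $C$ depending only on $T$, $\lambda$ and $|\partial\phi|(x_0)$,*
$$\mathsf d(\mathsf R_tp_0,u_t)\le e^{\kappa t}\sqrt{t^2\gamma+4t\beta}+C\alpha^{1/4}\qquad\forall t\in[0,T].\tag{1.3}$$
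*If $\lambda=\alpha=0$ and $\beta\le T$, equality can hold at $t=T$. The exponent $1/4$ cannot be increased, even for $\lambda=\beta=\gamma=0$ and geodesically convex $\phi,\psi$.*

The slope condition is necessary for convergence of the flows; see [MS2, §4.4]. Our third theorem shows that it is often unnecessary for existence.

**Theorem 1.3 (Existence for $\Gamma$-upper limits).** *Let each $\phi^h$ generate an $\mathrm{EVI}_\lambda$ flow. Suppose that $\phi:=\Gamma\text{-}\limsup_h\phi^h$ is proper and never $-\infty$, and put $D:=\overline{\mathrm{Dom}(\phi)}$. Assume that, for every bounded $B\subset X$ and $c\in\mathbb R$,*
$$\lim_{h\to\infty}\ \sup\{\operatorname{dist}(x,D):x\in B,\ \phi^h(x)\le c\}=0\qquad(\sup\emptyset:=0).\tag{1.4}$$
*Assume also one of the following:*

**(i)** *$\phi$ is finite on $D$;*

**(ii)** *three closed balls of $D$ have a common point whenever, for every $\varepsilon>0$, they have one after their radii are increased by $\varepsilon$.*

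*Then $\phi$ generates an $\mathrm{EVI}_\lambda$ flow.*

Condition (1.4) is trivial when $D=X$. Thus **every real-valued $\Gamma$-limit of generators of $\mathrm{EVI}_\lambda$ flows is again a generator, in any complete metric space.**

By (ii), a dense domain suffices in boundedly compact spaces. It also suffices in $(\mathscr P_2(Y),W_2)$ with $Y$ boundedly compact, where closed balls are narrowly compact. Example 7.3 shows that (1.4) cannot be omitted. We do not know whether the alternative (i)/(ii) can be omitted.

Nonincreasing sequences are treated in [MS2, §5.2]. For the opposite monotonicity we obtain the following.

**Corollary 1.4.** *Let $\phi^1\le\phi^2\le\cdots$ generate $\mathrm{EVI}_\lambda$ flows, and let $\phi=\sup_h\phi^h$ be finite on $X$. Then (a)–(e) hold.*

**Methods and plan of the paper.** In [M], convexity provides discrete descent steps of a prescribed size. In Section 3 we find instead arbitrarily small steps along which the slope stays controlled, and we join them by a continuation argument. That argument belongs to the theory of flow-invariant sets [Br, BB].

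Section 4 proves Theorem 1.2. The use of a short-time expansion, contraction and a telescoping sum of slopes comes from [MS1, §5], and a bound of order $\sqrt\tau+\sqrt{\varepsilon/\tau}$ for inexact schemes appears in [M]. What we add is the separate treatment of the three errors and the proof of optimality.

Section 5 proves Theorem 1.1. The relations among (b)–(e) are essentially those of [M, MS2]; we prove them to show that convexity is not used. Section 6 proves Theorem 1.3 by a nested construction inspired by the Borwein–Preiss principle [BP]. Section 7 contains applications and a counterexample.

## 2 Preliminaries

### 2.1 Slopes and Ekeland's principle

The slope is $|\partial\phi|(x)=\limsup_{y\to x}(\phi(x)-\phi(y))_+/\mathsf d(x,y)$. It is $+\infty$ outside $\mathrm{Dom}(\phi)$ and $0$ at isolated points of $\mathrm{Dom}(\phi)$. We call $\phi$ *$\lambda$-regular* if
$$H_\phi(x,z)\ge-|\partial\phi|(x)\,\mathsf d(x,z)\qquad\forall x\in\mathrm{Dom}(|\partial\phi|),\ z\in X.\tag{2.1}$$
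In this case, passing to the limit in (2.1) shows that $|\partial\phi|$ is l.s.c. on $X$. Moreover, $\phi$ is Lipschitz on every bounded set on which its slope is bounded.

Ekeland's principle [Ek] reads as follows. Let $F$ be l.s.c. and bounded from below on a complete space, let $F(x)<\infty$, and let $\eta>0$. Then some $y$ satisfies
$$F(y)+\eta\,\mathsf d(x,y)\le F(x),\qquad F(y)<F(z)+\eta\,\mathsf d(y,z)\quad\forall z\ne y.$$
Applying it to a functional $\phi$ on a small closed ball, with $\eta\to\infty$, gives
$$\forall z\in\mathrm{Dom}(\phi)\quad\exists z_n\in\mathrm{Dom}(|\partial\phi|):\qquad z_n\to z,\quad\phi(z_n)\le\phi(z).\tag{2.2}$$

**Lemma 2.1 (Continuation).** *Let $K\subset[0,\tau]\times X$ be nonempty and closed, and let $L\ge0$. Suppose that for each $(t,x)\in K$ with $t<\tau$ there is $(t',x')\in K$ with $t'>t$ and $\mathsf d(x,x')\le L(t'-t)$. Then $K$ contains a point with $t=\tau$.*

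*Proof.* Apply Ekeland's principle on $K$ to $F(t,x)=-t$, with distance $|t-t'|+\mathsf d(x,x')$ and $\eta=1/(1+L)$. The resulting point has no successor of the stated kind. ∎

We recall that
$$\Gamma\text{-}\limsup_h\phi^h(x)=\sup_{r>0}\limsup_h\inf_{B_r(x)}\phi^h=\min\Big\{\limsup_h\phi^h(x^h):x^h\to x\Big\},$$
and that this is an l.s.c. function of $x$. The $\Gamma$-lower limit is defined with $\liminf$, and the $\Gamma$-limit is their common value.

### 2.2 Properties of EVI flows

We use the following facts from [MS1, §3.1 and Theorem 3.5]. Let $\psi$ generate an $\mathrm{EVI}_\lambda$ flow $\mathsf R$. Put $u_t=\mathsf R_tx$, $s(t)=|\partial\psi|(u_t)$ and $\mathsf E_\lambda(t)=\int_0^te^{\lambda q}\,\mathrm dq$.

**(P1)** Any two solutions of (1.1) satisfy $\mathsf d(u_t,v_t)\le e^{-\lambda t}\mathsf d(u_0,v_0)$.

**(P2)** We have $s(t)<\infty$ for $t>0$. Both $\psi(u_t)$ and $e^{\lambda t}s(t)$ are nonincreasing on $[0,\infty)$. If $r\le t$ and $s(r)<\infty$, then
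$$\mathsf d(u_r,u_t)\le\int_r^ts,\qquad\psi(u_r)-\psi(u_t)=\int_r^ts^2 .$$

**(P3)** For $z\in\mathrm{Dom}(\psi)$ and $t>0$,
$$\tfrac12\mathsf d^2(u_t,z)-\tfrac12\mathsf d^2(x,z)\le\int_0^tH_\psi(u_q,z)\,\mathrm dq,\tag{2.3}$$
$$\mathsf E_\lambda(t)\big(\psi(u_t)-\psi(z)\big)+\tfrac12\mathsf E_\lambda(t)^2s(t)^2\le\tfrac12\mathsf d^2(x,z).\tag{2.4}$$

**(P4)** $\psi$ is $\lambda$-regular.

We also use the fact that a functional $\phi$ generates a flow once solutions of (1.1) start from a dense subset of $\mathrm{Dom}(\phi)$. This follows from (P1) and completeness, because (1.1) is equivalent to
$$\tfrac12e^{\lambda(t-r)}\mathsf d^2(u_t,z)-\tfrac12\mathsf d^2(u_r,z)\le\mathsf E_\lambda(t-r)\big(\phi(z)-\phi(u_t)\big)\qquad(0\le r<t),$$
and this inequality is preserved by locally uniform limits.

The next lemma is a version of the short-time expansion of [MS1].

**Lemma 2.2.** *Let $x\in\mathrm{Dom}(|\partial\psi|)$, $\delta>0$ and $\sigma\ge e^{2\kappa\delta}|\partial\psi|(x)$. Then $w=\mathsf R_\delta x$ satisfies, for every $v\in\mathrm{Dom}(\psi)$,*
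$$\mathsf d(w,x)\le\sigma\delta,\qquad\tfrac12\mathsf d^2(w,v)\le\tfrac12\mathsf d^2(x,v)+\delta H_\psi(x,v)+\tfrac{\delta^2}2\sigma\big(\sigma+\kappa\,\mathsf d(x,v)\big).\tag{2.5}$$

*Proof.* Put $\bar s=e^{\kappa\delta}|\partial\psi|(x)$. For $t\le\delta$, (P2) gives $\mathsf d(u_t,x)\le\bar st$ and
$$H_\psi(u_t,v)\le H_\psi(x,v)+\bar s^2t+\kappa\big(\bar st\,\mathsf d(x,v)+\tfrac12\bar s^2t^2\big).$$
Insert this in (2.3) and use $\bar s^2(1+\kappa\delta/3)\le\sigma^2$. ∎

## 3 Construction of the flow without convexity

In this section $H=H_\phi$.

**Definition 3.1.** A functional $\phi$ *has comparison points* if, for each $x\in\mathrm{Dom}(|\partial\phi|)$ and $\sigma>|\partial\phi|(x)$, there is $\delta_0>0$ with the following property. For all $\delta\in(0,\delta_0)$ and $v_1,v_2\in\mathrm{Dom}(\phi)$, some $w\in X$ satisfies (2.5) with $\psi=\phi$, both for $v=v_1$ and for $v=v_2$.

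The point $w$ may depend on $v_1,v_2$, and nothing is required of its energy.

**Proposition 3.2.** *A functional that has comparison points generates an $\mathrm{EVI}_\lambda$ flow.*

We begin with descent steps that control the slope. Put $\mu:=\kappa+3$.

**Lemma 3.3.** *Let $\phi$ be $\lambda$-regular and $s:=|\partial\phi|(x)<\infty$. There are positive $\delta_n\to0$ and points $y_n$ with*
$$\mathsf d(x,y_n)=s\delta_n,\qquad\phi(y_n)=\phi(x)-s^2\delta_n+o(\delta_n),\qquad|\partial\phi|(y_n)\le se^{\mu\delta_n}.$$

*Proof.* If $s=0$, take $y_n=x$. Otherwise choose $p_n\to x$ with $r_n:=\mathsf d(x,p_n)>0$ and $\phi(p_n)=\phi(x)-sr_n+o(r_n)$. Set
$$\omega(r)=sr+\tfrac{\kappa+1}2r^2,\qquad\ell_n(y)=\max\{\mathsf d(x,y),r_n\},\qquad F_n(y)=\phi(y)-\phi(x)+\omega(\ell_n(y)).$$
By (2.1),
$$F_n(y)\ge s\big(\ell_n(y)-\mathsf d(x,y)\big)+\tfrac12\ell_n(y)^2\ge0.\tag{3.1}$$
Also $F_n(p_n)=o(r_n)$. Ekeland's principle with $\eta=r_n$ gives $y_n$ with $F_n(y_n)=o(r_n)$ and $|\partial F_n|(y_n)\le r_n$.

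Write $d_n=\mathsf d(x,y_n)$ and $l_n=\ell_n(y_n)\ge r_n$. By (3.1), $l_n\to0$ and $d_n/l_n\to1$. Hence
$$\phi(y_n)=\phi(x)+F_n(y_n)-\omega(l_n)=\phi(x)-sd_n+o(d_n).$$
Since $\ell_n$ is $1$-Lipschitz, for large $n$ we have
$$|\partial\phi|(y_n)\le r_n+\omega'(l_n)\le s+(\kappa+2)l_n\le s+\mu d_n .$$
Take $\delta_n=d_n/s$ and discard finitely many terms. ∎

Comparison points force these steps to satisfy an approximate EVI against all test points at once.

**Lemma 3.4.** *Let $\phi$ have comparison points. Then $\phi$ is $\lambda$-regular. Moreover, if $s=|\partial\phi|(x)<\infty$ and $\varepsilon>0$, there are arbitrarily small $\delta>0$ and points $y$ with $\mathsf d(x,y)=s\delta$, $|\partial\phi|(y)\le se^{\mu\delta}$ and*
$$\tfrac12\mathsf d^2(y,z)-\tfrac12\mathsf d^2(x,z)\le\delta\big[H(x,z)+\varepsilon(1+\mathsf d(x,z))\big]\qquad\forall z\in\mathrm{Dom}(\phi).\tag{3.2}$$

*Proof.* A comparison point for $v=z$ satisfies $\frac12\mathsf d^2(w,z)-\frac12\mathsf d^2(x,z)\ge-\sigma\delta\,\mathsf d(x,z)$. Combine this with (2.5), divide by $\delta$, and let $\delta\downarrow0$ and then $\sigma\downarrow s$. This proves (2.1).

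Now take $(\delta_n,y_n)$ from Lemma 3.3. Fix $\sigma>s$ with $\theta:=2\sqrt{\sigma^2-s^2}<\varepsilon$. For large $n$ and any $z\in\mathrm{Dom}(\phi)$, let $w$ be a comparison point for $\delta_n$, $v_1=y_n$ and $v_2=z$. The inequality for $v_1$ gives
$$\tfrac12\mathsf d^2(w,y_n)\le\tfrac12s^2\delta_n^2-s^2\delta_n^2+\tfrac12\sigma^2\delta_n^2+o(\delta_n^2),$$
with a remainder independent of $z$. Thus $\mathsf d(w,y_n)\le\theta\delta_n$ for large $n$, uniformly in $z$. The inequality for $v_2$ then gives
$$\begin{aligned}\tfrac12\mathsf d^2(y_n,z)&\le\tfrac12\mathsf d^2(w,z)+\mathsf d(w,y_n)\,\mathsf d(y_n,z)\\&\le\tfrac12\mathsf d^2(x,z)+\delta_n\big[H(x,z)+(\theta+O(\delta_n))(1+\mathsf d(x,z))\big],\end{aligned}$$
again uniformly in $z$. This implies (3.2) for large $n$. ∎

*Proof of Proposition 3.2.* Fix $x_0$ with $s_0:=|\partial\phi|(x_0)<\infty$. Set
$$L=e^\mu s_0,\qquad A=\{x:\mathsf d(x,x_0)\le L,\ |\partial\phi|(x)\le L\},\qquad b(z)=1+L+\mathsf d(x_0,z).$$
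By $\lambda$-regularity, $A$ is closed and $H$ is Lipschitz on $A\times A$. There is also $N$ such that
$$|H(x,z)-H(x',z)|\le Nb(z)\,\mathsf d(x,x')\qquad\forall x,x'\in A,\ z\in\mathrm{Dom}(\phi).\tag{3.3}$$
Put $M=NL+1$.

*Step 1: steps of prescribed size.* Let $\tau=2^{-n}$. We construct $U_0=x_0,U_1,\dots,U_{2^n}$ such that $\mathsf d(U_j,U_{j+1})\le L\tau$, $|\partial\phi|(U_j)\le s_0e^{\mu j\tau}$ and
$$\tfrac12\mathsf d^2(U_{j+1},z)-\tfrac12\mathsf d^2(U_j,z)\le\tau\big[H(U_j,z)+M\tau b(z)\big]\qquad\forall z\in\mathrm{Dom}(\phi).\tag{3.4}$$
Given $U_j$ with $j<2^n$, let $K$ be the set of $(t,x)\in[0,\tau]\times X$ satisfying
$$\mathsf d(x,U_j)\le Lt,\qquad|\partial\phi|(x)\le s_0e^{\mu(j\tau+t)},$$
$$\tfrac12\mathsf d^2(x,z)-\tfrac12\mathsf d^2(U_j,z)\le t\big[H(U_j,z)+M\tau b(z)\big]\qquad\forall z\in\mathrm{Dom}(\phi).$$
The set $K$ is closed, contains $(0,U_j)$, and lies in $[0,\tau]\times A$.

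Let $(t,x)\in K$ with $t<\tau$. Apply Lemma 3.4 at $x$ with $\varepsilon=\tau$ and $\delta\le\tau-t$. By (3.3),
$$H(x,z)+\tau(1+\mathsf d(x,z))\le H(U_j,z)+M\tau b(z).$$
Hence $(t+\delta,y)\in K$, and $\mathsf d(x,y)\le L\delta$. Lemma 2.1 provides $(\tau,U_{j+1})\in K$.

Write $U^n(j\tau)=U_j$. Summing (3.4) and using (3.3), we obtain for all grid times $r<t$
$$\tfrac12\mathsf d^2(U^n(t),z)-\tfrac12\mathsf d^2(U^n(r),z)\le(t-r)H(U^n(r),z)+2M(t-r)^2b(z).\tag{3.5}$$

*Step 2: convergence.* For $m\ge n$ put $V_j=U^m(j\tau)$ and $\Delta_j=\mathsf d^2(U_j,V_j)$. Use (3.5) on $[j\tau,(j+1)\tau]$, for $U^n$ with $z=V_{j+1}$ and for $U^m$ with $z=U_j$. Adding the two inequalities gives
$$\tfrac12(\Delta_{j+1}-\Delta_j)\le\tau\big[H(U_j,V_j)+H(V_j,U_j)\big]+C\tau^2=-\lambda\tau\Delta_j+C\tau^2,$$
with $C$ independent of $j,m,n$. Since $\Delta_0=0$, the discrete Gronwall lemma gives $\Delta_j\le C'\tau$.

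Thus $U^n$ converges at every dyadic time, and the limit extends to an $L$-Lipschitz curve $u:[0,1]\to A$. Inequality (3.5) holds for $u$ and all $r<t$. Dividing by $t-r$ and letting $t\downarrow r$ proves (1.1) on $[0,1)$.

Since $u_1$ has finite slope, we can repeat the construction and obtain a solution on $[0,\infty)$. By (2.2), the admissible points $x_0$ are dense in $\mathrm{Dom}(\phi)$. ∎

## 4 Sharp error estimates

### 4.1 Proof of (1.3)

Here $C$ denotes constants depending only on $T$, $\lambda$ and $|\partial\phi|(x_0)$.

**Proposition 4.1.** *In the setting of Theorem 1.2, fix $t\in(0,T]$ and an integer $m\ge1$. If (1.2) holds at the times $jt/m$, $0\le j\le m$, then*
$$\mathsf d(\mathsf R_tp_0,u_t)\le\alpha+e^{\kappa t}\Big[t^2\gamma+4t\beta+C\big(m^{-1}+m\alpha+m^2\alpha^2\big)\Big]^{1/2}.\tag{4.1}$$

*Proof.* Let $\tau=t/m$ and $P_j=p_{j\tau}$. Set
$$s_j=|\partial\phi|(u_{j\tau}),\qquad I_j=\int_{j\tau}^{(j+1)\tau}|\partial\phi|^2(u_q)\,\mathrm dq,\qquad\beta_j=\psi(P_j)-\phi(u_{j\tau}).$$
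By (P2), (1.2) and the Cauchy–Schwarz inequality,
$$\mathsf d^2(P_j,P_{j+1})\le\tau I_j+C(\alpha\tau+\alpha^2),\qquad\psi(P_{j+1})-\psi(P_j)=-I_j+\beta_{j+1}-\beta_j.$$
Also $\tau s_{j+1}^2-C\tau^2\le I_j\le C\tau$.

Apply Lemma 2.2 with $x=P_j$, $v=P_{j+1}$, $\delta=\tau$ and $\sigma^2=e^{4\kappa\tau}(s_j^2+\gamma)$. For $e_j:=\mathsf d(\mathsf R_\tau P_j,P_{j+1})$ we get
$$\begin{aligned}e_j^2&\le-\tau I_j+2\tau(\beta_{j+1}-\beta_j)+\tau^2(s_j^2+\gamma)+C(\tau^3+\alpha\tau+\alpha^2)\\&\le\tau^2(s_j^2-s_{j+1}^2)+2\tau(\beta_{j+1}-\beta_j)+\tau^2\gamma+C(\tau^3+\alpha\tau+\alpha^2).\end{aligned}$$
The first two terms telescope, so
$$\Big(\sum_{j<m}e_j\Big)^2\le m\sum_{j<m}e_j^2\le t^2\gamma+4t\beta+C\big(m^{-1}+m\alpha+m^2\alpha^2\big).$$
Finally, (P1) gives $\mathsf d(\mathsf R_tP_0,P_m)\le e^{\kappa t}\sum_je_j$. ∎

Estimate (1.3) follows with $m=\lceil\alpha^{-1/2}\rceil$, or by letting $m\to\infty$ if $\alpha=0$.

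### 4.2 Optimality

**Energy and slope errors.** In $\mathbb R^2$ take $\phi(x)=x_1$ and $p_t=u_t=(-t,0)$. For $\beta\le T$, choose $g\in\mathbb R^2$ with $|g|^2=1+\gamma$ and $g_1=1-2\beta/T$. Let $\psi(x)=g\cdot x-\beta$. Then (1.2) holds with $\alpha=0$, and
$$|\mathsf R_Tp_0-u_T|^2=T^2|g-(1,0)|^2=T^2\gamma+4T\beta .$$

**Position error.** Given $\alpha\in(0,1]$, put $\varepsilon=\sqrt\alpha$ and $a=\sqrt{\varepsilon/(1+\varepsilon)}$. For $r\in[0,1]$ define, in $\mathbb R^4$,
$$c(r)=\big(r,\ \varepsilon^{3/2}\cos\tfrac r\varepsilon,\ \varepsilon^{3/2}\sin\tfrac r\varepsilon,\ 0\big),\qquad G(r)=r\Big(\frac{c'(r)}{1+\varepsilon}+a\,\mathbf e_4\Big).$$
Then $|c'|^2=1+\varepsilon$ and $|G(r)|=r$. Since $|c(r+q)-c(r)|^2=q^2+4\varepsilon^3\sin^2(q/2\varepsilon)$ and $\sin^2z\le|z|$,
$$|q|\le|c(r+q)-c(r)|\le|q|+\alpha.\tag{4.2}$$
Since $|z-\sin z|\le z^2/2$,
$$G(r)\cdot\big(c(r+q)-c(r)\big)=r\,\frac{q+\varepsilon^2\sin(q/\varepsilon)}{1+\varepsilon}\le rq+\tfrac12q^2.\tag{4.3}$$

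Let $X=[0,1]\sqcup\mathbb R^4$, with the Euclidean distance on each piece and
$$\mathsf d(r,\xi)=\alpha+\min_{r'\in[0,1]}\big(|r-r'|+|c(r')-\xi|\big).$$
By (4.2) this is a distance, and $X$ is complete. Define
$$\phi(r)=\tfrac12r^2\ \text{ on }[0,1],\qquad\psi(\xi)=\max_{r\in[0,1]}\big\{\tfrac12r^2+G(r)\cdot(\xi-c(r))\big\}\ \text{ on }\mathbb R^4,$$
each equal to $+\infty$ on the other piece. Both are convex on Euclidean convex sets, so they generate $\mathrm{EVI}_0$ flows.

By (4.3), $\psi(c(r))=r^2/2$ and $G(r)\in\partial\psi(c(r))$. Therefore, at every $r\in\mathrm{Dom}(\phi)$,
$$\mathsf d(r,c(r))=\alpha,\qquad\psi(c(r))=\phi(r),\qquad|\partial\psi|(c(r))\le r=|\partial\phi|(r).$$
Thus (1.2) holds with $x_0=1$, $T=1$, $p_t=c(u_t)$ and $\beta=\gamma=0$.

Let $v_t=\mathsf R_tc(1)$. By (2.4) with $z=c(1/2)$,
$$\psi(v_1)\le\tfrac18+\tfrac{1+\varepsilon}8\le\tfrac38 .$$
Since $\psi(v_0)=1/2$ and $\psi$ is $1$-Lipschitz on $\mathbb R^4$, we get $|v_1-v_0|\ge1/8$.

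Every subgradient of $\psi$ lies in the convex hull of $G([0,1])$, hence in the closed convex cone $\{\xi:\xi\cdot\mathbf e_4\ge a|\xi|\}$. As $-\dot v_t\in\partial\psi(v_t)$ almost everywhere, $v_0-v_1$ lies in this cone too. So $|v_1\cdot\mathbf e_4|\ge a/8$. The curve $c$ has zero fourth coordinate, and therefore
$$\mathsf d(\mathsf R_1p_0,u_1)\ge a/8\ge\alpha^{1/4}/12 .$$
This completes the proof of Theorem 1.2. ∎

## 5 The main stability result

We now prove Theorem 1.1. For $x\in\mathrm{Dom}(|\partial\phi|)$ we write $s=|\partial\phi|(x)$. By (2.2) and lower semicontinuity of the $\Gamma$-upper limit, (b) implies
$$\Gamma\text{-}\limsup_h\phi^h\le\phi\quad\text{on }X.\tag{5.1}$$

**(b) ⇒ (a): existence.** Let $x^h\to x$ be as in (b). Fix $\sigma>s$ and $\delta>0$ with $e^{2\kappa\delta}s<\sigma$, and choose $\sigma'\in(e^{2\kappa\delta}s,\sigma)$. Given $v_1,v_2\in\mathrm{Dom}(\phi)$, use (5.1) to find $v_i^h\to v_i$ with $\limsup_h\phi^h(v_i^h)\le\phi(v_i)$.

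For large $h$, Lemma 2.2 applies to $\phi^h$, $x^h$, $v_i^h$ and $\sigma'$. Since $\sigma'<\sigma$ and $\limsup_hH_{\phi^h}(x^h,v_i^h)\le H_\phi(x,v_i)$, the point $w=\mathsf S^h_\delta x^h$ is a comparison point for $\phi$ when $h$ is large. Proposition 3.2 gives the flow $\mathsf S$.

**(b) ⇒ (a): convergence.** With $x^h\to x$ as above, fix $t>0$ and $m\ge1$. Choose sequences as in (b) at the points $\mathsf S_{jt/m}x$, $1\le j\le m$. Proposition 4.1 with $\psi=\phi^h$ gives
$$\limsup_h\mathsf d(\mathsf S^h_tx^h,\mathsf S_tx)\le Cm^{-1/2}.$$
Since $m$ is arbitrary, the curves converge pointwise. By (P2) they are eventually equi-Lipschitz on bounded intervals, so the convergence is locally uniform.

By (2.2) and a diagonal argument, every $x\in\overline{\mathrm{Dom}(\phi)}$ is a limit of points $x^h\in\overline{\mathrm{Dom}(\phi^h)}$. By (2.2) and (P1), the convergence extends to all such sequences.

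For the energies, fix $t>0$, put $u^h_t=\mathsf S^h_tx^h$, and take $y^h\to\mathsf S_tx$ as in (b). Inequality (2.1) at $y^h$ gives $\phi^h(u^h_t)\ge\phi^h(y^h)-o(1)$. Then (2.4) with $z=y^h$ bounds $|\partial\phi^h|(u^h_t)$. Now (2.1) at $u^h_t$ gives $\phi^h(u^h_t)\le\phi^h(y^h)+o(1)$.

**(a) ⇒ (b).** Let $x\in\mathrm{Dom}(|\partial\phi|)$, and let $u^h_t\to u_t=\mathsf S_tx$ be as in (a). By (P2),
$$te^{-2\kappa t}\limsup_h|\partial\phi^h|^2(u^h_{2t})\le\lim_h\big[\phi^h(u^h_t)-\phi^h(u^h_{2t})\big]=\phi(u_t)-\phi(u_{2t})\le te^{4\kappa t}s^2 .$$
As $t\downarrow0$ we have $u_{2t}\to x$ and $\phi(u_{2t})\to\phi(x)$. A diagonal argument gives (b).

**(a) and (b) ⇒ (c).** The two upper inequalities follow from (b) and (5.1). For the lower ones, let $x^h\to x\in\overline{\mathrm{Dom}(\phi)}$. Terms outside $\overline{\mathrm{Dom}(\phi^h)}$ have infinite energy and slope, so we may replace them by those of a sequence from (a). Then
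$$\liminf_h\phi^h(x^h)\ge\lim_h\phi^h(\mathsf S^h_tx^h)=\phi(\mathsf S_tx)\qquad\forall t>0,$$
and hence $\liminf_h\phi^h(x^h)\ge\phi(x)$.

Suppose that $L:=\liminf_h|\partial\phi^h|(x^h)$ is finite. Passing to the limit in (2.1) along a subsequence and using (5.1), we get
$$\phi(z)\ge\phi(x)-L\,\mathsf d(x,z)+\tfrac\lambda2\mathsf d^2(x,z)\qquad\forall z\in\mathrm{Dom}(\phi).$$
So $\phi(x)<\infty$ and $|\partial\phi|(x)\le L$.

**(c) ⇒ (b).** Take $x^h\to x$ with $\limsup_h|\partial\phi^h|(x^h)\le s$, and $y^h\to x$ with $\phi^h(y^h)\to\phi(x)$. By (2.1), $\phi^h(x^h)\le\phi^h(y^h)+o(1)$. The $\Gamma$-lower inequality for $\phi^h$ gives $\phi^h(x^h)\to\phi(x)$.

**(b) ⇒ (d), (e).** We use the standard formulas
$$\limsup_{\tau\downarrow0}\frac{\phi(x)-\inf_{B_\tau(x)}\phi}\tau=s,\qquad\limsup_{\tau\downarrow0}\frac{\phi(x)-\phi_\tau(x)}\tau=\frac{s^2}2,\tag{5.2}$$
where the second requires a quadratic lower bound ([AGS, Lemma 3.1.5], [MS2, Proposition 2.5]). Under (b), $\phi$ generates a flow, so it has such a bound by (P4). For $\kappa\tau<1$, inequality (2.1) at the points $x^h$ of (b) gives
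$$\liminf_h\inf_{B_\tau(x)}\phi^h\ge\phi(x)-s\tau-\tfrac\kappa2\tau^2,\qquad\liminf_h\phi^h_\tau(x)\ge\phi(x)-\frac{\tau s^2}{2(1-\kappa\tau)}.$$
Together with (5.2), these give (d) and (e).

**(d) or (e) ⇒ (b).** Each of the two conditions implies the following: for every $\sigma>s$ there are arbitrarily small $r>0$ with
$$\liminf_h\inf_{B_r(x)}\phi^h\ge\phi(x)-\sigma r.\tag{5.3}$$
For (d) this follows directly from (5.2). For (e), (5.2) gives arbitrarily small $\tau$ with $\liminf_h\phi^h_\tau(x)\ge\phi(x)-\sigma^2\tau/2$. Since $\phi^h\ge\phi^h_\tau(x)-\sigma^2\tau/2$ on $B_{\sigma\tau}(x)$, we obtain (5.3) with $r=\sigma\tau$.

Now take $y^h\to x$ with $\limsup_h\phi^h(y^h)\le\phi(x)$. Fix $\sigma'>\sigma$ and $r'\in(\sigma r/\sigma',r)$. For large $h$, apply Ekeland's principle to $\phi^h$ on the closed ball of radius $r'$ about $x$, starting from $y^h$, with $\eta=\sigma'$. By (5.3), the resulting points $x^h$ satisfy
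$$\limsup_h\mathsf d(x^h,x)\le\sigma r/\sigma'<r',\qquad\limsup_h|\phi^h(x^h)-\phi(x)|\le\sigma r .$$
They are eventually interior to the ball, so $|\partial\phi^h|(x^h)\le\sigma'$. A diagonal argument with $r\downarrow0$ and $\sigma,\sigma'\downarrow s$ gives (b). ∎

**Remark 5.1.** The proof of (c) ⇒ (b) uses only $\Gamma$-convergence of the energies and the $\Gamma$-limsup inequality for the slopes, at points of $\mathrm{Dom}(|\partial\phi|)$. These two hypotheses of [MS2] therefore suffice for (a).

## 6 Existence of the flow without conditions on the slopes

In this section we assume the hypotheses of Theorem 1.3. A single flow $\mathsf S^h$ need no longer provide comparison points. For instance, if $(\mathbf e_h)$ is the standard basis of $\ell^2$, the functionals $\langle\mathbf e_h,\cdot\rangle$ $\Gamma$-converge to $0$ while their flows have unit speed. We therefore use many short pieces of the flows, with different indices.

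A *test pair* $(\rho,c)$ consists of a $1$-Lipschitz function $\rho:X\to[0,\infty)$ and a number $c\in\mathbb R$ with the following property. There are continuous $\rho^h\to\rho$ uniformly, and numbers $c^h$ with $\limsup_hc^h\le c$, such that for large $h$
$$\tfrac12\rho^h(v_t)^2-\tfrac12\rho^h(v_0)^2\le\int_0^t\big(c^h-\phi^h(v_q)-\tfrac\lambda2\rho^h(v_q)^2\big)\,\mathrm dq\tag{6.1}$$
along every trajectory $v$ of $\mathsf S^h$ starting in $\mathrm{Dom}(\phi^h)$.

By (2.3) and the existence of recovery sequences, $(\mathsf d(\cdot,z),\phi(z))$ is a test pair for each $z\in\mathrm{Dom}(\phi)$. We call it the *point pair* of $z$. Other test pairs are needed only for Corollary 1.4.

**Lemma 6.1.** *Let $x\in D$, let $m<\phi(x)$ be real, and let $\Lambda>0$. There is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ and every finite family of test pairs with $\rho_i(x)\le\Lambda$, some $x'\in D$ satisfies*
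$$\tfrac12\rho_i(x')^2-\tfrac12\rho_i(x)^2\le\delta\big(c_i-m-\tfrac\lambda2\rho_i(x)^2\big)\qquad\text{for all }i.\tag{6.2}$$

*Proof.* Choose $m'\in(m,\phi(x))$. There is $r>0$ such that, for infinitely many $h$, we have $\phi^h>m'$ on the closed ball of radius $r$ about $x$. We use only these indices. Decreasing $r$, we may assume that $\kappa(\Lambda r+r^2/2)<m'-m$.

Fix $z\in\mathrm{Dom}(\phi)\cap B_{r/4}(x)$. For large $h$ there is $z^h\in B_{r/4}(x)$ with $\phi^h(z^h)\le\phi(z)+1$. Choose $\delta_0$ so that
$$\delta_0\big(|\phi(z)+1-m'|+\kappa r^2\big)\le r^2/8 .$$
Let $v$ be a trajectory of $\mathsf S^h$ starting in $B_{r/4}(x)$. For $t\le\delta_0$, and up to its first exit from $B_r(x)$, (2.3) gives $\frac12\mathsf d^2(v_t,z^h)\le r^2/4$. Hence $\mathsf d(v_t,x)\le r/\sqrt2+r/4<r$, and $v$ stays in $B_r(x)$ on $[0,\delta_0]$.

Now fix $\delta$ and the test pairs. Take $y\in\mathrm{Dom}(\phi)\cap B_{r/4}(x)$ and a recovery sequence $y^h\to y$. The points $\mathsf S^h_\delta y^h$ are bounded, and their energies are bounded from above. By (1.4) there are $x^h\in D$ with $\mathsf d(x^h,\mathsf S^h_\delta y^h)\to0$. From (6.1),
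$$\limsup_h\tfrac12\rho_i(x^h)^2\le\tfrac12\rho_i(y)^2+\delta\big(c_i-m'-\tfrac\lambda2\rho_i(x)^2+\kappa(\Lambda r+r^2/2)\big).$$
Take $y$ close enough to $x$, and then $x'=x^h$ with $h$ large. ∎

The speed of these steps is not controlled, so Lemma 2.1 does not apply. The next lemma replaces it. Its proof uses the fact that $\delta_0$ does not depend on the number of test pairs.

**Lemma 6.2.** *Let $(\rho_i,c_i)$ be at most three test pairs, the first a point pair. If (i) fails, assume that all are point pairs. Let $g_i\in C^1([0,T])$, and suppose that*
$$W:=\{(t,w)\in[0,T]\times D:\ \tfrac12\rho_i(w)^2\le g_i(t)\ \text{ for all }i\}$$
*is nonempty and that*
$$g_i'(t)>c_i-\phi(w)-\tfrac\lambda2\rho_i(w)^2\qquad\text{for all }(t,w)\in W\text{ and all }i.\tag{6.3}$$
*Then $W$ contains a point with $t=T$.*

*Proof.* The set $W$ is closed and bounded. Let $\Lambda>0$ bound all the $\rho_i$ on $W$, as well as the diameter of the projection of $W$ to $X$.

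Consider $(t_*,x_*)\in W$ with $t_*<T$. Choose a real $m<\phi(x_*)$ such that (6.3) remains true at this point with $m$ in place of $\phi(x_*)$. If $\phi(x_*)$ is finite, require also $m>\phi(x_*)-1$. For all small $\delta>0$ we then have
$$x'\in D\text{ satisfies (6.2) with }x=x_*\quad\Longrightarrow\quad(t_*+\delta,x')\in W.\tag{6.4}$$

If (i) fails, then (ii) holds and all pairs are point pairs. By (ii), the supremum of $t$ over $W$ is attained. Lemma 6.1 and (6.4) show that it equals $T$.

Assume now (i). Then $\phi$ is finite on $W$, and it is bounded from below there by (6.3). Put $M=2+\kappa\Lambda^2/2$ and $W_0=W$. Given $W_j$, let
$$T_j=\sup\{t:(t,w)\in W_j\},\qquad W_j'=\{(t,w)\in W_j:t\ge T_j-2^{-j}\}.$$
Choose $(t_j,w_j)\in W_j'$ with $\phi(w_j)\le\inf_{W_j'}\phi+1$, and set
$$W_{j+1}=\{(t,w)\in W_j:\ \tfrac12\mathsf d^2(w,w_j)\le M(t-t_j)\}.$$
This set is closed, contains $(t_j,w_j)$, and lies in $W_j'$. The diameters of the $W_j$ tend to zero. Their intersection is therefore a single point $(t_*,x_*)$, and $T_j\to t_*$. Since this point lies in every $W_j'$,
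$$\phi(w_j)\le\phi(x_*)+1<\infty\qquad\text{for all }j.$$

Suppose that $t_*<T$. Fix $m$ and $\delta\le\delta_0$ as in (6.4). For each $j$, apply Lemma 6.1 at $x_*$ to the given pairs together with the point pairs of $w_0,\dots,w_{j-1}$. As $\phi(w_k)-m\le2$, the resulting point $x'$ satisfies
$$\tfrac12\mathsf d^2(x',w_k)\le\tfrac12\mathsf d^2(x_*,w_k)+M\delta\le M(t_*+\delta-t_k)\qquad(k<j).$$
Together with (6.4), this gives $(t_*+\delta,x')\in W_j$. Hence $T_j\ge t_*+\delta$ for all $j$, a contradiction. ∎

**Lemma 6.3.** *Let $x\in\mathrm{Dom}(|\partial\phi|)$ and $\sigma>|\partial\phi|(x)$. There is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and any two test pairs (point pairs, if (i) fails), some $w\in D$ satisfies $\mathsf d(w,x)\le\sigma\delta$ and, for both pairs $(\rho,c)$,*
$$\tfrac12\rho(w)^2\le\tfrac12\rho(x)^2+\delta\big(c-\phi(x)-\tfrac\lambda2\rho(x)^2\big)+\tfrac{\delta^2}2\sigma\big(\sigma+\kappa\rho(x)\big).\tag{6.5}$$

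*Proof.* Choose $|\partial\phi|(x)<\sigma_1<\sigma_2<\sigma$. Choose $r>0$ such that $\sigma_1+\kappa r/2<\sigma_2$ and $\phi(w)\ge\phi(x)-\sigma_1\mathsf d(w,x)$ whenever $\mathsf d(w,x)\le r$. Let $\delta<\delta_0:=r/\sigma$ and
$$\ell(t)=\sigma_2t+\tfrac12(\sigma-\sigma_2)\delta\qquad(0\le t\le\delta).$$
Then $0<\ell\le\sigma\delta<r$ and $\int_0^\delta\ell=\sigma\delta^2/2$.

We apply Lemma 6.2 with $T=\delta$. The first pair is the point pair of $x$, with $g_1=\ell^2/2$. For each of the two given pairs we use
$$g(t)=\tfrac12\rho(x)^2+t\big(c-\phi(x)-\tfrac\lambda2\rho(x)^2\big)+\big(\sigma+\kappa\rho(x)\big)\int_0^t\ell .$$
Then $(0,x)\in W$. On $W$ we have $\mathsf d(w,x)\le\ell(t)$, so each of the three pairs satisfies
$$c-\phi(w)-\tfrac\lambda2\rho(w)^2<c-\phi(x)-\tfrac\lambda2\rho(x)^2+\big(\sigma_2+\kappa\rho(x)\big)\ell(t).$$
For the first pair the right-hand side equals $g_1'(t)$, and for the other two it is at most $g'(t)$. Thus (6.3) holds. A point $(\delta,w)\in W$ gives the claim. ∎

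*Proof of Theorem 1.3.* For point pairs, Lemma 6.3 says that $\phi$ has comparison points. Apply Proposition 3.2. ∎

## 7 Examples and applications

*Proof of Corollary 1.4.* A nondecreasing sequence of l.s.c. functions $\Gamma$-converges to its supremum. Hence Section 6 applies, with $D=X$ and assumption (i).

Fix $x$ with $s=|\partial\phi|(x)<\infty$, a radius $r>0$, and $c>\lim_k\inf_{B_r(x)}\phi^k$. Choose $z^k\in B_r(x)$ with $\phi^k(z^k)\le c$. Let $\rho$ be the pointwise limit of $\mathsf d(\cdot,z^k)$ along a free ultrafilter. These functions are $1$-Lipschitz, so the convergence is uniform on compact sets.

For fixed $h$ and all $k\ge h$, monotonicity gives $\phi^h(z^k)\le c$. Passing to the limit in $k$ in (2.3) shows that $(\rho,c)$ is a test pair, with $\rho^h=\rho$ and $c^h=c$.

The point $w$ of Lemma 6.3 satisfies $\frac12\rho(w)^2\ge\frac12\rho(x)^2-\sigma\delta\rho(x)$. Combine this with (6.5), divide by $\delta$, and let $\delta\downarrow0$ and then $\sigma\downarrow s$. We obtain
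$$c\ge\phi(x)-s\rho(x)+\tfrac\lambda2\rho(x)^2 .$$
Since $\rho(x)\le r$, it follows that
$$\lim_k\inf_{B_r(x)}\phi^k\ge\phi(x)-sr-\tfrac\kappa2r^2 .$$
This gives (5.3). The last step of Section 5 then gives (b), and Theorem 1.1 applies. ∎

**Example 7.1 (Suprema).** Let countably many functionals generate $\mathrm{EVI}_\lambda$ flows, and suppose that their supremum is finite on $X$. List them in a sequence in which each occurs infinitely often. The $\Gamma$-upper limit of this sequence is the supremum, which therefore generates an $\mathrm{EVI}_\lambda$ flow by Theorem 1.3.

**Example 7.2 (Invariant sets).** Let $\psi$ generate an $\mathrm{EVI}_\lambda$ flow $\mathsf R$, and let $K$ be any closed set meeting $\mathrm{Dom}(\psi)$. Put $\phi=\psi$ on $K$ and $\phi=+\infty$ elsewhere. If $|\partial\phi|=|\partial\psi|$ on $K$, then (b) holds for the constant sequence $\phi^h=\psi$. Theorem 1.1 gives $\mathsf R_t(K\cap\mathrm{Dom}(\psi))\subset K$ for all $t\ge0$. No convexity or length property of $K$ is required.

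**Example 7.3 (Condition (1.4) cannot be omitted).** Give $Y=\mathbb R^2\times\mathbb R$ the norm $(|z|_\infty^2+\zeta^2)^{1/2}$, and let $\Phi(z,\zeta)=\zeta$. The maps $(z,\zeta)\mapsto(z,\zeta-t)$ form its $\mathrm{EVI}_0$ flow.

Glue countably many copies $Y_h$ of $Y$ along the plane $D=\{\zeta=z_1\}$. The distance between points $y,y'$ of different copies is $\inf_{p\in D}(\|y-p\|+\|p-y'\|)$, and the resulting space $X$ is complete. Let $\phi^h=\Phi$ on $Y_h$ and $+\infty$ elsewhere.

Each $\phi^h$ generates an $\mathrm{EVI}_0$ flow. The sequence $\Gamma$-converges to the functional $\phi$ equal to $\Phi$ on $D$ and to $+\infty$ elsewhere. This limit is geodesically convex and satisfies both (i) and (ii). Its slope at $0$ is $1/\sqrt2$.

Suppose that $\phi$ generated an $\mathrm{EVI}_\lambda$ flow $\mathsf S$ for some $\lambda$. The points $v^\pm=((-\delta/2,\pm\delta/2),-\delta/2)$ lie in $D$, and Lemma 2.2 would give
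$$\tfrac12\mathsf d^2(\mathsf S_\delta0,v^\pm)\le\tfrac{\delta^2}4-\tfrac{\delta^2}2+\tfrac{\delta^2}4+O(\delta^3)=O(\delta^3).$$
For small $\delta$ this contradicts $\mathsf d(v^+,v^-)=\delta$. Hence $\phi$ generates no EVI flow.
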